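# Inverse Reinforcement Learning with More Reward Features than Policy Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Inverse Reinforcement Learning (GIRL) recovers the weights of $q$ reward features from the stationarity of a policy with $d$ parameters, which requires $q\le d+1$. We study how far this limit can be pushed when optimal policies are nondegenerate maxima for almost all weights. For $d\ge3$ and any prescribed accuracy, we construct a problem with $q^\star=d(d+3)/2$ features in which every locally optimal policy reveals the weights to that accuracy. The weights are found by a semidefinite program in the policy gradient and Hessian. With one more feature, local optimality cannot give arbitrary accuracy. Global optimality can, but only when the direct problem has many local maxima. For uniformly drawn weights and fixed $d\ne2$ and $q\ge d+1$, the smallest mean number of local maxima compatible with accuracy $\epsilon$ is $\Theta(\epsilon^{-\max\{q-q^\star,0\}})$. We also find the sharp exponent for stationary points, and show that Gibbs policies with bounded integer features in finite MDPs can exceed GIRL's limit only by a logarithmic factor.

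## Introduction

Inverse Reinforcement Learning (IRL) asks which reward an observed expert is optimizing. The GIRL algorithm (Pirotta and Restelli 2016) answers without solving any direct RL problem, by looking for weights under which the expert's policy gradient vanishes. A policy with $d$ parameters gives $d$ equations, so at most $d+1$ normalized weights can be determined. The authors single out the case of more reward features than policy parameters as the critical one. Their mountain car experiment, with 49 features, falls in this case.

An optimal expert is more than stationary, however. Optimality also imposes inequalities, and counting equations does not tell us what these reveal. This paper shows that they can reveal much more than the gradient. We give problems in which the sign of the policy Hessian raises the number of recoverable weights from $d+1$ to $d(d+3)/2$, still without solving the direct problem. We prove that this number is the largest possible for nondegenerate local optima when $d\ge3$.

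We then consider arbitrary algorithms, which may know the model and the exact policy and have unlimited computation. We show that they can improve substantially on GIRL only if the direct problem has many stationary points, and can pass $d(d+3)/2$ only if it has many local maxima. Examples match both exponents, except for local maxima when $d=2$. Our results concern the information carried by the expert's policy. The examples depend on the target accuracy, and we do not bound the number of demonstrations they need.

## Preliminaries

A *problem* consists of a discounted Markov Decision Process (MDP) without reward, policies $\pi_\theta$ with $\theta\in\mathbb R^d$, and reward features $\phi_1,\dots,\phi_q$. We assume that the vector $\mathbf J(\theta)\in\mathbb R^q$ of discounted feature expectations is $C^2$. Weights lie in the simplex $\Omega=\{\omega\ge0:\sum_i\omega_i=1\}$, and the return is $J_\omega=\omega^T\mathbf J$. The maps

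$$g_\theta(\omega)=\nabla_\theta J_\omega(\theta),\qquad H_\theta(\omega)=\nabla^2_\theta J_\omega(\theta)$$

are linear in $\omega\in\mathbb R^q$. Probabilities and means refer to $\omega$ uniform on $\Omega$, and $|\cdot|$ is the Euclidean norm. Throughout, $q^\star=d(d+3)/2$.

A point $\theta$ is *stationary* if $g_\theta(\omega)=0$. It is a *peak* if also $H_\theta(\omega)\preceq0$. A stationary point is *nondegenerate* if $\det H_\theta(\omega)\ne0$. These notions do not depend on coordinates, and every local maximum is a peak. We write $N_{\rm st}$ and $N_{\max}$ for the mean numbers of nondegenerate stationary points and nondegenerate local maxima.

A problem is *regular* if every $J_\omega$ attains its maximum and, for almost every $\omega$, all maximizers are nondegenerate. The second requirement follows if the Jacobian $g_\theta$ has independent rows for all $\theta$, the rank condition adopted in (Pirotta and Restelli 2016). Indeed, $\{(\theta,\omega):g_\theta(\omega)=0\}$ is then a $C^1$ manifold of dimension $q-1$ over the interior of $\Omega$, and Sard's theorem applies to its projection on $\Omega$.

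A problem is *$\epsilon$-identifiable* if there is a Borel map $\hat\omega:\mathbb R^d\to\mathbb R^q$ such that, with probability at least $1/2$, every global maximizer $\theta$ of $J_\omega$ satisfies $\|\hat\omega(\theta)-\omega\|_1\le\epsilon$.

## Second-Order Inverse Reinforcement Learning

Given the expert's parameters $\theta$, consider returning any point of

$$\mathcal W(\theta)=\{\omega\in\Omega:\ g_\theta(\omega)=0,\ H_\theta(\omega)\preceq0\}.\tag{1}$$

This is a semidefinite feasibility program. Like GIRL, it uses only derivatives at the expert's policy. It contains the true weights whenever the expert is locally optimal.

**Theorem 1** (Capacity of local optimality). *Let $d\ge3$ and $q\ge d+1$.*

*(a) If $q\le q^\star$, then for every $\epsilon>0$ there is a regular problem, with one state and Gaussian policies, in which every set $\mathcal W(\theta)$ has $\ell^1$-diameter at most $\epsilon$. Moreover, $N_{\max}$ is bounded by a constant that depends only on $d$.*

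*(b) If $q>q^\star$, then in every regular problem and for almost every $\omega$, each maximizer of $J_\omega$ is also a nondegenerate local maximum for some $\omega'\in\Omega$ with a zero coordinate. In particular, $\sup_\theta\operatorname{diam}\mathcal W(\theta)\ge2/q$.*

An algorithm that can solve the direct problem may reject $\omega'$ because the expert is not globally optimal for it. The next theorem states when this can help.

**Theorem 2** (Price of identifiability). *Fix $d\ge1$ and $q\ge d+1$. As $\epsilon\to0$, the infima over regular $\epsilon$-identifiable problems satisfy*

$$\inf N_{\rm st}=\Theta\big(\epsilon^{-(q-1-d)}\big)$$

*and, if $d\ne2$,*

$$\inf N_{\max}=\Theta\big(\epsilon^{-\max\{q-q^\star,\,0\}}\big).$$

*The implied constants depend only on $d$ and $q$.*

**Invisible Directions.** Both exponents come from the subspaces

$$K^{\rm st}_\theta=\Big\{h\in\mathbb R^q:\sum_ih_i=0,\ g_\theta(h)=0\Big\},\qquad K^{\max}_\theta=\{h\in K^{\rm st}_\theta:H_\theta(h)\in\mathbb R I\}.$$

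The first is defined by $d+1$ linear conditions, and the second by $d(d+1)/2-1$ more. Hence

$$\dim K_\theta^{\rm st}\ge q-1-d,\qquad \dim K_\theta^{\max}\ge q-q^\star.\tag{2}$$

*Proof of Theorem 1(b).* Let $\theta$ be a nondegenerate maximizer for an interior $\omega$. Take a nonzero $h\in K_\theta^{\max}$, with its sign chosen so that $H_\theta(h)\preceq0$. Then $\theta$ is a nondegenerate local maximum for $\omega+th$ for all $t\ge0$. This ray meets the boundary of $\Omega$ at some $\omega'$, and $\|\omega-\omega'\|_1\ge2\min_i\omega_i$. Let $\omega$ approach the barycenter. ∎

The same argument with $K_\theta^{\rm st}$ shows that GIRL already has this ambiguity at $q=d+2$.

## An Analysis of Arbitrary Algorithms

The following bound has an absolute constant, so it also applies when $d$ and $q$ grow.

**Theorem 3.** *There is an absolute constant $C\ge1$ with the following property. Take any problem, any Borel map $\hat\omega:\mathbb R^d\to\mathbb R^q$ and any $\epsilon>0$.*

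*(i) If $q>d+1$, the probability that some nondegenerate stationary point $\theta$ of $J_\omega$ has $\|\hat\omega(\theta)-\omega\|_1\le\epsilon$ is at most*
$$\tfrac14+C^qN_{\rm st}\,\epsilon^{q-1-d}.$$

*(ii) If $q>q^\star$, the probability that some nondegenerate local maximum has this property is at most*
$$\tfrac14+C^qN_{\max}\,\epsilon^{q-q^\star}.$$

The map $\hat\omega$ may depend on the whole model, and the expert may choose the most helpful maximum. Conditioning on the random seed extends the bounds to randomized algorithms. They therefore hold for any number of demonstrations, since these can be simulated from $\theta$.

We first need an elementary inequality of Remez type.

**Lemma 4.** *Let $P\subset\mathbb R^k$ be a convex body containing $0$, and let $f$ be a polynomial of degree at most $d$. Then $E=\{h\in P:|f(h)|\ge8^{-d}|f(0)|\}$ has volume at least $\operatorname{vol}(P)/((d+1)2^k)$.*

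*Proof.* Interpolate $t\mapsto f(th)$ at the nodes $t_j=(d+j)/(2d)$, $j=0,\dots,d$. The $j$-th Lagrange coefficient at $t=0$ has modulus

$$\frac{\prod_{i\ne j}(d+i)}{j!\,(d-j)!}\le\binom{2d}{d}\binom dj .$$

These moduli sum to at most $8^d$. So each $h\in P$ has $t_jh\in E$ for some $j$. Thus $P\subset\bigcup_jt_j^{-1}E$, and $t_j\ge1/2$. ∎

*Proof of Theorem 3.* We treat both cases together. Let $k$ be the exponent and $N$ the mean count, which we may assume finite.

**Step 1: Typical weights.** Put $r_i=\min\{\omega_i,1/q\}$, and call $\omega$ *typical* if $\prod_i(qr_i)>e^{-4q}$. This is an open condition. Since $\Pr(\omega_i<s)\le qs$, we have $\mathbb E\log(1/(qr_i))\le1$. By Markov's inequality, $\omega$ is typical with probability at least $3/4$.

For typical $\omega$, let $Q_\omega=\{h:|h_i|\le r_i/2\text{ for all }i\}$. Let $B_1$ be the unit $\ell^1$ ball of $\mathbb R^q$. Every $k$-dimensional subspace $K$ satisfies

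$$\operatorname{vol}_k(K\cap B_1)\le(6e^5)^q\operatorname{vol}_k(K\cap Q_\omega).\tag{3}$$

To see this, take a maximal subset of $K\cap B_1$ whose pairwise differences lie outside $Q_\omega$. The translates of $Q_\omega/2$ centered at these points are disjoint and lie in $\frac32B_1$. Their number is therefore at most $6^q/(q!\prod_ir_i)\le(6e^5)^q$. By maximality, the corresponding translates of $K\cap Q_\omega$ cover $K\cap B_1$.

**Step 2: Counting measures.** Let $O$ be the open set of pairs $(\theta,\omega)$ with $\omega$ interior and with $\det H_\theta(\omega)\neq0$ in case (i), or $H_\theta(\omega)\prec0$ in case (ii). For Borel $A\subset O$, define

$$\nu(A)=\mathbb E\,\#\{\theta:(\theta,\omega)\in A,\ g_\theta(\omega)=0\},$$

$$\nu_\delta(A)=\frac1{b_\delta}\,\mathbb E\int\mathbf 1_A(\theta,\omega)\,\mathbf 1\{|g_\theta(\omega)|\le\delta\}\,|\det H_\theta(\omega)|\,d\theta,$$

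where $b_\delta$ is the volume of a ball of radius $\delta$ in $\mathbb R^d$. Then $\nu(O)=N$.

On $O$, the map $(\theta,\omega)\mapsto(g_\theta(\omega),\omega)$ is a local diffeomorphism with Jacobian $\det H_\theta(\omega)$. A partition of unity and this change of variables give

$$\int\varphi\,d\nu_\delta\to\int\varphi\,d\nu\qquad(\delta\to0)\tag{4}$$

for every continuous $\varphi$ with compact support in $O$.

Let $G\subset O$ consist of the pairs with $\omega$ typical and $\|\hat\omega(\theta)-\omega\|_1\le\epsilon$. The probability in the theorem is at most $1/4+\nu(G)$. By inner regularity, it suffices to bound $\nu(A)$ for compact $A\subset G$.

For each $\theta$, the section $A_\theta=\{\omega:(\theta,\omega)\in A\}$ has $\ell^1$-diameter at most $2\epsilon$. By compactness, $A$ has a compact neighborhood $A'\subset O$ whose weights are typical and whose sections have diameter at most $3\epsilon$. Let $\alpha>0$ be a lower bound on $\min_i\omega_i$ and on $|\det H_\theta(\omega)|$ over $A'$. Define $A''\subset O$ by requiring that $\theta$ lie in the projection of $A'$ and that

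$$\min_i\omega_i\ge\alpha/2,\qquad|\det H_\theta(\omega)|\ge8^{-d}\alpha .$$

The set $A''$ is compact.

**Step 3: Spreading along invisible directions.** Fix $\theta$. By (2), we can choose a $k$-dimensional subspace $K$ of $K_\theta^{\rm st}$ in case (i), or of $K_\theta^{\max}$ in case (ii). Consider a coset $\mathcal K$ of $K$ that meets $A'_\theta$. Let $\omega^0$ maximize $|\det H_\theta|$ on the intersection. Then

$$\int_{\mathcal K\cap A'_\theta}|\det H_\theta|\le|\det H_\theta(\omega^0)|\,(3\epsilon)^k\operatorname{vol}_k(K\cap B_1).\tag{5}$$

The convex body $P=\{h\in K\cap Q_{\omega^0}:\operatorname{tr}H_\theta(h)\le0\}$ has at least half the volume of $K\cap Q_{\omega^0}$. Apply Lemma 4 to $f(h)=\det H_\theta(\omega^0+h)$. The resulting set $E$ satisfies $\omega^0+E\subset A''_\theta$. In case (ii) this uses $H_\theta(h)\preceq0$ on $P$. Hence

$$\int_{\mathcal K\cap A''_\theta}|\det H_\theta|\ge\frac{|\det H_\theta(\omega^0)|\operatorname{vol}_k(K\cap Q_{\omega^0})}{8^d\,(d+1)\,2^{k+1}}.\tag{6}$$

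By (3) and $d,k\le q$, the integral in (5) is at most $C^q\epsilon^k$ times the integral in (6).

The gradient $g_\theta$ is constant on each coset. Integrating over cosets and then over $\theta$ therefore gives $\nu_\delta(A')\le C^q\epsilon^k\nu_\delta(A'')$. Finally, by (4),

$$\nu(A)\le\liminf_{\delta\to0}\nu_\delta(A')\le C^q\epsilon^k\limsup_{\delta\to0}\nu_\delta(A'')\le C^q\epsilon^kN.\qquad∎$$

## Gaussian Policy Settings

We now build the main example. Fix $d\ge3$, $q\ge d+1$ and an integer $n\ge1$. Put

$$p=\min\{q,q^\star\}-1,\qquad Y=[0,n]^{q-1},\qquad V=\{0,\dots,n\}^{q-1}.$$

We represent the weights by $y=n(\omega_1,\dots,\omega_{q-1})\in Y$. For $v\in V$, write

$$z=(y_i-v_i)_{i\le p},\qquad\ell_v(y)=y^Tv-\tfrac12|v|^2 .$$

**Proposition 5.** *There is a regular problem, with one state and policies $\pi_\theta=\mathcal N(\theta,\sigma^2I)$, and there are disjoint nonempty open sets $\mathcal C_v\subset\mathbb R^d$, $v\in V$, such that:*

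1. *for every $\omega$, every peak of $J_\omega$ lies in some $\mathcal C_v$ with $|z|<R_0$;*
2. *for every $\omega$ and $v$, we have $|J_\omega-\ell_v(y)|\le1$ on $\mathcal C_v$;*
3. *the mean number of peaks is at most $C_0\,n^{q-1-p}$.*

*The constants $R_0$ and $C_0$ depend only on $d$ and $q$.*

The idea is to make the weight-dependent part of the return harmonic near each possible peak. The trace of the Hessian then does not depend on the weights. A negative semidefinite matrix with bounded trace is bounded, so the inequality in (1) acts as $d(d+1)/2-1$ approximate equations.

The main work is global. We must join one such cell for each $v$ into a single function on $\mathbb R^d$ that attains its maximum and has no peaks outside the sets $\mathcal C_v$, for all weights at once.

**Harmonic Features.** Let $\Gamma(x)=|x|^{2-d}$, $\Pi=\{x\in\mathbb R^d:x_d=0\}$ and $b=(0,\dots,0,1)$. For a harmonic function $u$, the pair $\mathcal Du=(\nabla u,\nabla^2u)$ consists of a vector and a traceless symmetric matrix. The space of such pairs has dimension $q^\star-1$.

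**Lemma 6.** *There are distinct points $a_{\pm1},\dots,a_{\pm p}\in\Pi$ such that, for $u_i(x)=\Gamma(x-a_i)-\Gamma(x-a_{-i})$, the pairs $\mathcal Du_1(b),\dots,\mathcal Du_p(b)$ are linearly independent, and so are $\nabla u_1(b),\dots,\nabla u_d(b)$.*

*Proof.* We claim that the differences $\mathcal D\Gamma(b-a)-\mathcal D\Gamma(b-a')$, with $a,a'\in\Pi$, span the whole space. Suppose that a vector $l$ and a traceless symmetric matrix $A$ annihilate them. Then

$$l^T\nabla\Gamma(\xi)+\operatorname{tr}(A\nabla^2\Gamma(\xi))=(2-d)|\xi|^{-d-2}\big(|\xi|^2\,l^T\xi-d\,\xi^TA\xi\big)$$

is constant on $\{\xi_d=1\}$. It decays at infinity, so it vanishes there. By homogeneity, $|\xi|^2\,l^T\xi=d\,\xi_d\,\xi^TA\xi$ for all $\xi$. Setting $\xi_d=0$ gives $l=\lambda b$ for some $\lambda$, and then $A=(\lambda/d)I$. Since $A$ is traceless, $\lambda=0$. This proves the claim.

Choose a basis among these differences, ordered so that the first $d$ gradients are independent. Keep its first $p$ elements, and perturb the points to make them distinct. ∎

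Fix $\rho\in(0,1/4)$ so small that both independence statements hold on the closure of $\mathcal C=B(b,2\rho)$, and that the balls $B(a_j,2\rho)$ are disjoint. We call $\mathcal C$ the *core*.

Let $\tilde\Gamma$ be the convolution of $\Gamma$ with a smooth radial probability density supported in $B(0,\rho)$. It is smooth and radial, satisfies $\Delta\tilde\Gamma\le0$, and equals $\Gamma$ for $|x|\ge\rho$. None of these choices depends on $n$.

**One Cell.** Let $e_1,\dots,e_p$ be the first $p$ unit vectors of $\mathbb R^{q-1}$, and let $e_{-i}=-e_i$. For $j\in\{\pm1,\dots,\pm p\}$, call $j$ *open* at $v$ if $v+e_j\in V$. Put $\Gamma_j=\Gamma$ if $j$ is open and $\Gamma_j=\tilde\Gamma$ otherwise. With $c_j=(y-v)^Te_j-1$, define

$$f_{v,y}(x)=\sum_jc_j\Gamma_j(x-a_j)+(p+1)\big[\tilde\Gamma(x-b)+\tilde\Gamma(x+b)\big]+\tau e^{x_d},$$

where $\tau\in(0,1]$ is chosen below. This function has three properties, for all $v\in V$ and $y\in Y$.

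*(P1) In $\{x_d\ge0\}$, away from the poles and outside $B(b,\rho)$, we have $\Delta f_{v,y}>0$.*

If $j$ is not open then $c_j\le-1$, so its term has nonnegative Laplacian. The other potentials are harmonic in this region, and the last term has positive Laplacian.

*(P2) If $f_{v,y}$ has a peak in $\mathcal C$, then $|z|<R_0$, where $R_0$ depends only on $d$ and $q$.*

On the core,

$$f_{v,y}=f_0+\tau e^{x_d}+\sum_{i\le p}z_iu_i,\tag{7}$$

where $f_0$ does not depend on $v$, $y$ or $n$. At a peak the gradient is zero, and the operator norm of the Hessian is at most $|\Delta f_{v,y}|=|\Delta f_0+\tau e^{x_d}|$. So $\sum_iz_i\mathcal Du_i(x)$ is bounded by a constant. Independence on the compact closure of $\mathcal C$ then bounds $z$.

For the third property, an *exit direction* at a boundary point of a domain means a strictly outward vector along which the function has negative derivative for every $y\in Y$.

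*(P3) There are a value of $\tau$ and a smooth convex body $W\subset\{x_d\ge0\}$, containing the core and the upper halves of the balls $B(a_j,2\rho)$, such that every point of $\partial W$ other than a pole has an exit direction.*

The coefficients of the potentials sum to $-2p+2(p+1)=2$. Hence, uniformly in $v$ and $y$ for our fixed $n$,

$$x^T\nabla\big(f_{v,y}-\tau e^{x_d}\big)=2(2-d)|x|^{2-d}+O(|x|^{1-d}).$$

Choose $R$ so that this is negative for $|x|\ge R$, and so that $B(0,R)$ contains the closures of the core and of all the balls $B(a_j,2\rho)$. Let $W$ be a compact convex set with smooth boundary such that

$$\{x_d\ge0,\ |x|\le R\}\subset W\subset\{x_d\ge0\}.$$

Choose $\tau$ so small that $x^T\nabla f_{v,y}<0$ on $W\cap\{|x|\ge R\}$. At boundary points with $|x|\ge R$, the vector $x-\lambda b$ is an exit direction for small $\lambda>0$, because $\lambda b$ is interior to $W$. All other boundary points lie in $\Pi$. Since $f_{v,y}-\tau e^{x_d}$ is even in $x_d$, the derivative along $-b$ at these points is $-\tau$.

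**Joining the Cells.** Take a smooth probability density that is symmetric about $1/2$, positive on $(1/4,3/4)$ and zero elsewhere. For $T$ with this density, put $\beta(t)=\mathbb E(t-T)_+$. Then $\beta$ is smooth and convex, vanishes for $t\le1/4$, has $\beta''>0$ on $[0.4,0.6]$, and satisfies

$$\beta(t)-\beta(1-t)=t-\tfrac12.\tag{8}$$

For small $\kappa>0$, let $t_j=\kappa\Gamma(x-a_j)$. We require $\{t_j\ge1/4\}\subset B(a_j,\rho)$. For each $v$, take a copy $W_v$ of $W$ with core $\mathcal C_v$. For each open $j$, remove the half-ball $\{t_j\ge0.6\}$, including its pole. On what remains, set

$$F^v_y=\ell_v(y)+\kappa f_{v,y}+\sum_{j\text{ open}}\beta(t_j).$$

Each $\beta(t_j)$ is a convex function of a harmonic function, so its Laplacian is nonnegative. It is even in $x_d$, and it vanishes on the core and for $|x|\ge R$. Thus (P1)–(P3) carry over to $F^v_y$.

For neighbors $v$ and $v'=v+e_j$, we identify the half-shell $\{0.4<t_j<0.6\}$ of $W_v$ with the half-shell $\{0.4<t_{-j}<0.6\}$ of $W_{v'}$. Two points are matched when they have the same direction from their poles and $t_{-j}=1-t_j$. We call the common region a *neck* and write $t=t_j$ on it. These identifications are boundary connected sums, and they produce a compact smooth manifold $U$ with boundary.

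Let $s=(y-v)^Te_j$. The pole coefficient is $s-1$ at $v$ and $-s$ at $v'$, and $\ell_{v'}=\ell_v+s-\frac12$. On the neck we therefore have

$$F_y^v=\ell_v+(s-1)t+\beta(t)+O(\kappa),$$

$$F_y^{v'}=\ell_v+s-\tfrac12-s(1-t)+\beta(1-t)+O(\kappa).$$

By (8), the leading terms are equal. The first remainder has the form $\kappa\,r\big(a_j+(\kappa/t)^{1/(d-2)}\xi\big)$, where $\xi$ is the unit direction and $r$ is smooth near $a_j$ and independent of $\kappa$. So its first two $t$-derivatives are also $O(\kappa)$, uniformly in $y$ and $\xi$. The same holds for the second remainder.

Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $0.4$ and to $0$ near $0.6$. Define

$$F_y=\chi(t)F_y^v+(1-\chi(t))F_y^{v'}$$

on each neck, and $F_y=F_y^v$ on the rest of $W_v$. This function is smooth on $U$ and affine in $y$.

On a neck, $\partial_t^2F_y=\beta''(t)+O(\kappa)$. Fix $\kappa$ so small that this is positive and that $|\kappa f_{v,y}|\le1/2$ on every core. The necks then contain no peaks. By (P1) and (P2), every peak in $U$ lies in some $\mathcal C_v$ with $|z|<R_0$.

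Exit directions also survive on the necks. At a point of $\Pi$, the vector $-b$ is tangent to the level set of $t$, so $\chi(t)$ has zero derivative along it. The identification sends it to a positive multiple of $-b$. It is thus an exit direction for both $F_y^v$ and $F_y^{v'}$, and hence for $F_y$.

**Extension to All Policy Parameters.** Each identification reverses the radial coordinate. Orienting $W_v$ according to the parity of $\sum_iv_i$ therefore orients $U$.

We use the following standard fact (Kosinski 1993, Chapter VI). For $d\ge3$, a connected orientable $d$-manifold built from finitely many balls and $1$-handles is a ball or a boundary connected sum of copies of $S^1\times D^{d-1}$. Such a manifold embeds smoothly in $\mathbb R^d$. We embed the components of $U$ disjointly and extend the coefficients of the affine family $F_y$ smoothly past $\partial U$.

The exit directions at a point form an open convex cone. A partition of unity gives a smooth vector field $X$ near $\partial U$ that points outward and satisfies $XF_y<0$ for all $y\in Y$.

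We next construct a smooth function $w$ on the complement of the interior of $U$ such that:

- $w=0$ and $Xw>0$ on $\partial U$, and $w>0$ outside $U$;
- $\Delta w<0$ at every stationary point of $w$;
- $w-|\theta|^2$ is constant for large $|\theta|$.

Solve $\Delta w=-1$ on a large ball with $U$ removed, with boundary value $0$ on $\partial U$ and a positive constant on the sphere. The maximum principle and Hopf's lemma give the first property. Hopf's lemma, applied to the harmonic function with boundary values $0$ and $1$, also shows that $w$ has positive radial derivative near the sphere once the constant is large. In a thin shell there, pass from $w$ to $|\theta|^2+\max w$ with a monotone radial cutoff. The radial derivative stays positive, so no stationary point is added.

Choose $\eta>0$ so that $Xw>0$ and $XF_y<0$ on $\{0\le w\le\eta\}$. Let $\chi_1$ be a smooth cutoff equal to $1$ below $\eta/2$ and to $0$ above $\eta$. Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,0]$, $\zeta'>0$ on $(0,\infty)$, and $\zeta'=1$ for large arguments. Outside $U$, replace $F_y$ by

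$$\chi_1(w)F_y-\Lambda\zeta(w).$$

For a large constant $\Lambda$, this creates no peaks:

- Where $w\le\eta/2$, the derivative along $X$ is negative.
- Where $\eta/2\le w\le\eta$, it is negative once $\Lambda$ is large.
- Where $w\ge\eta$, a stationary point has $\nabla w=0$, and its Laplacian is $-\Lambda\zeta'(w)\Delta w>0$.

We now have a smooth family $F_y$ on $\mathbb R^d$, affine in $y$, whose peaks satisfy item 1. Outside a compact set it equals $-\Lambda|\theta|^2$ plus a constant.

*Proof of Proposition 5.* Take one state, action space $\mathbb R^d$ and discount factor $\gamma$. Let $\phi_i=(1-\gamma)F_{y^{(i)}}$, where $y^{(i)}$ represents the $i$-th vertex of $\Omega$. Then $J_\omega$ is the convolution $F_y^\sigma$ of $F_y$ with $\mathcal N(0,\sigma^2I)$. It tends to $-\infty$ at infinity, so it attains its maximum.

As $\sigma\to0$, the difference $F^\sigma_y-F_y$ and its derivatives tend to zero uniformly in $\theta$ and $y\in Y$. The stationary points therefore stay in a fixed ball, and any limit of peaks of $F^\sigma_y$ is a peak of the unsmoothed family. The condition in item 1 is open in $(\theta,y)$, so it holds for all small $\sigma$. Item 2 holds once $|F^\sigma_y-F_y|\le1/2$.

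For item 3, fix $v$ and fix $y_{d+1},\dots,y_{q-1}$ with $|z_i|\le R_0$ for $d<i\le p$. In the coordinate $x$ of the core,

$$\kappa^{-1}\nabla_xF_y^\sigma=M(x)\,(z_1,\dots,z_d)^T+m(x).$$

By (7) and the independence of $\nabla u_1,\dots,\nabla u_d$, for small $\sigma$ the functions $M$, $M^{-1}$ and $m$ have $C^1$ bounds that depend only on $d$ and $q$. Stationarity is equivalent to $(z_1,\dots,z_d)^T=\Psi(x)$, where $\Psi=-M^{-1}m$. By the area formula, the number of solutions, integrated over $z_1,\dots,z_d$, is at most $\int_{\mathcal C}|\det D\Psi|=O(1)$.

The coordinates $z_{d+1},\dots,z_p$ range over a bounded set, and each of the remaining $q-1-p$ coordinates of $y$ ranges over $[0,n]$. So the number of peaks in $\mathcal C_v$ integrates over $Y$ to $O(n^{q-1-p})$. Sum over the $(n+1)^{q-1}$ cells and divide by the volume $n^{q-1}/(q-1)!$ of the rescaled simplex. This gives item 3.

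At a stationary point the Hessian in $x$ is $-\kappa M\,D\Psi$. By Sard's theorem and Fubini's theorem, all peaks are nondegenerate for almost every $y$. The problem is therefore regular. ∎

*Proof of Theorem 1(a).* Here $p=q-1$, so $z=y-v$. If $\mathcal W(\theta)$ is nonempty, then $\theta$ lies in a unique core $\mathcal C_v$, and every $\omega\in\mathcal W(\theta)$ has $|y-v|<R_0$. The diameter of $\mathcal W(\theta)$ is thus $O(1/n)$, while $N_{\max}\le C_0$. Take $n$ large. For each $d$ only finitely many values of $q$ occur, so the bound on $N_{\max}$ depends only on $d$. ∎

## Gibbs Policy Settings

By Theorem 3(i), the example above must have many stationary points when $q>d+1$ and $n$ is large. In a finite MDP their number can be bounded algebraically. A *Gibbs problem of range $L\ge1$* is a finite MDP with policies

$$\pi_\theta(a|s)\propto\exp(\theta^T\varphi(s,a)),\qquad\varphi(s,a)\in\{0,\dots,L\}^d.$$

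We allow the set of actions to depend on the state.

**Corollary 7.** *There is an absolute constant $c>0$ such that every regular $\epsilon$-identifiable Gibbs problem with $S$ states, range $L$ and $q\ge2(d+1)$ satisfies*

$$\epsilon\ge c\,(2dSL)^{-d/(q-1-d)}.$$

*Proof.* Put $x_i=e^{\theta_i}$. After multiplication by the policy normalizers, the Bellman equations have polynomial coefficients of degree at most $dL$. By Cramer's rule, $J_\omega$ is a ratio of polynomials of degree at most $dSL$, and its denominator does not vanish for $x>0$.

Nondegenerate stationary points are thus nonsingular solutions of $d$ polynomial equations of degree at most $2dSL$. Bézout's theorem gives $N_{\rm st}\le(2dSL)^d$. Theorem 3(i) yields $1/4\le C^q(2dSL)^d\epsilon^{q-1-d}$. Since $q-1-d\ge q/2$, we may take $c=1/(4C^2)$. ∎

**Proposition 8.** *Let $n\ge1$ and $k_1,\dots,k_d\ge0$ be integers, and let $q=1+d+\sum_jk_j$. There is a regular $(22/n)$-identifiable Gibbs problem, with $d$ states and range $2n^{\max_jk_j}$, in which every $J_\omega$ has at most $4^dn^{q-1-d}$ stationary points.*

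*Proof.* Take absorbing states $1,\dots,d$ with a uniform initial distribution. State $j$ has actions $a=0,\dots,2M$, where $M=n^{k_j}$, and $\pi_\theta(a|j)\propto x^a$ with $x=e^{\theta_j}$. Let $Z(x)=\sum_ax^a$. The expected reward in this state is a polynomial divided by $Z$, and the coefficients of the polynomial are the rewards. So any polynomial of degree at most $2M$ with coefficients affine in $\omega$ can be realized.

Split $\{d+1,\dots,q-1\}$ into blocks $I_j$ of sizes $k_j$. Let $\mathcal T=\{i/(n-i):0\le i<n\}$. List the points of $\mathcal T^{I_j}$ as $v_1,\dots,v_M$, and put $y=(q\omega_i)_{i\in I_j}$. Hermite interpolation gives a polynomial $P_\omega$ of degree less than $2M$, affine in $\omega$, with

$$(P_\omega/Z)(m)=y^Tv_m-\tfrac12|v_m|^2,\qquad(P_\omega/Z)'(m)=\omega_j\qquad(m=1,\dots,M).$$

Give state $j$ the expected reward $\psi+\kappa P_\omega/Z$, where $\psi=-\prod_{m=1}^M(x-m)^2/Z$.

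On $(0,\infty)$, the function $\psi$ has nondegenerate maxima of value zero at $1,\dots,M$. Outside any neighborhood of these points it is negative and bounded away from zero, while $P_\omega/Z$ is bounded everywhere. By the implicit function theorem, for small $\kappa$ and uniformly in $\omega$, the maximum is attained and every maximizer is nondegenerate and has the form

$$x=m+\kappa\,\omega_j/|\psi''(m)|+O(\kappa^2).$$

Its value is $\kappa(y^Tv_m-|v_m|^2/2)+O(\kappa^2)$, so $m$ minimizes $|y-v_m|^2$ up to $O(\kappa)$. As $\kappa\to0$, the maximizer thus determines $\omega_j$ up to $o(1)$. It also determines each $q\omega_i$ with $i\in I_j$ up to $\operatorname{dist}(q\omega_i,\mathcal T)+o(1)$.

Rounding $s/(1+s)$ down to a multiple of $1/n$ shows that $\operatorname{dist}(s,\mathcal T)\le(1+s)^2/n$ for $s\ge0$. Also, $\mathbb E(1+q\omega_i)^2\le5$. Recovering $\omega_q$ by normalization at most doubles the $\ell^1$ error. For small $\kappa$, the error is therefore bounded by a function of $\omega$ with mean at most $11/n$. Markov's inequality gives identifiability.

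Finally, the return is a sum of functions of one coordinate each. The derivative of the $j$-th has a nonzero numerator of degree less than $4n^{k_j}$, which gives the count. ∎

Fix $\epsilon\le c/2$ and let $L\ge\max\{d,2\}$. Among regular Gibbs problems of range $L$ with at most $L$ states, the largest $\epsilon$-identifiable $q$ is then $\Theta(d\log L)$, with constants depending only on $\epsilon$. The upper bound follows from Corollary 7. The lower bound is Proposition 8 with $n=\lceil22/\epsilon\rceil$ and $k_j=\lfloor\log_n(L/2)\rfloor$.

*Proof of Theorem 2.* Regularity gives $N_{\rm st}\ge N_{\max}\ge1$, which is the lower bound when the exponent is zero. Theorem 3 gives the other lower bounds.

Proposition 8 with $n=\lceil22/\epsilon\rceil$ gives the upper bound for $N_{\rm st}$. It also gives the one for $N_{\max}$ when $d=1$, since then $q^\star=d+1$.

For $d\ge3$, use Proposition 5. A global maximizer lies in some $\mathcal C_v$. Let $v^*$ be a point of $V$ nearest to $y$. Item 2 gives $\ell_v(y)\ge\ell_{v^*}(y)-2$, that is,

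$$|y-v|^2\le|y-v^*|^2+4\le q/4+4.$$

So $v$ determines $\omega$ up to $O(1/n)$. Take $n$ of order $1/\epsilon$. Item 3 then gives $N_{\max}=O(\epsilon^{-\max\{q-q^\star,0\}})$. ∎

## Related Work

The stationarity approach of (Pirotta and Restelli 2016) has been extended to account for the covariance of the estimated Jacobian (Ramponi et al. 2020) and to demonstrators that are still learning (Ramponi, Drappo, and Restelli 2020). These methods use first-order equations, which give at most $d$ constraints per observed policy. Related dimension conditions appear in (Hamada et al. 2020) for strongly convex multi-objective problems, and in (Jin, Li, and Fridovich-Keil 2026) for exact identification in linear-quadratic control. Identifiability and rates for entropy-regularized experts (Cao, Cohen, and Szpruch 2021; Schlaginhaufen and Kamgarpour 2026) concern a different model of the expert.

The closest IRL works are (Levine and Koltun 2012), which uses a Hessian in an approximate likelihood for locally optimal demonstrations, and (Metelli, Pirotta, and Restelli 2017), which uses the policy Hessian to choose among the rewards with zero gradient. The use of second-order information in (1) comes from them. To our knowledge, earlier work does not determine how many weights this information can identify, nor relate the attainable accuracy to the number of optima.

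Several of our tools are classical. The number $d(d+3)/2$ is the bound of (Kuiper 1962) on the dimension spanned by a smooth tight immersion of a closed $d$-manifold, and the proof of Theorem 1(b) is essentially his argument. Averaging the number of stationary points over linear functionals goes back to (Chern and Lashof 1957). The measures $\nu_\delta$ are the usual device behind the Kac–Rice formula (Azaïs and Wschebor 2009), and Lemma 4 is a weak form of the inequality in (Brudnyi and Ganzburg 1973). Thickening a graph into a manifold of dimension at least three is familiar from spectral geometry (Colin de Verdière 1986). Our contributions are the trade-off in Theorem 3 and the examples that attain its exponents, in particular the one that reaches Kuiper's number at every accuracy.

## Conclusions and Future Work

In regular problems with $d\ge3$, stationarity can identify $d+1$ reward weights. Local optimality can identify $d(d+3)/2$ of them to any prescribed accuracy, and no more. Each further weight multiplies the necessary mean number of local maxima by a factor of order $1/\epsilon$, whatever algorithm is used.

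Two questions remain open. For $d=2$ and $q\ge4$, our bounds place the exponent of $N_{\max}$ between $\max\{q-5,0\}$ and $q-3$. The construction does not extend to this case, since its network of cells is not planar. We also do not know how many demonstrations are needed to exploit the second-order information in the best such problems.
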